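# Tight Regret Certificates for Constrained Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In constrained online convex optimization with first-order constraint feedback, the learner sees the constraint only at the points it plays, and those points must be feasible. It therefore cannot evaluate its own regret. Zhang (2026) proposed a Polyak-corrected regret bound as a running certificate. We ask how close to the realized regret any certificate can be. Every certificate computed from the trajectory of gradient descent with Polyak feasibility steps can be off by $\Omega(T)$, even in the plane. Interleaving a second copy of that method reduces the gap to $O(T^{2/3}\log^{1/3}T)$ in every dimension, keeps every play feasible, and adds only $O(T^{1/3})$ to the regret bound. This is optimal for deterministic learners, logarithm included: under a regret budget $B\ge C\sqrt T$, the dimension-free minimax gap is $\Theta\big(T^{2/3}(1+\log^+(T^{2/3}/B))^{1/3}\big)$. In fixed dimension and with linear costs, a learner with $O(\sqrt T)$ regret can know its regret to within $O(\log^3T)$ at every round.

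## 1 Introduction

Online convex optimization (OCO) compares a learner with the best fixed decision in hindsight. In safety-critical applications the admissible decisions form a set $\mathcal X=\{x:g(x)\le0\}$ that is discovered only by acting in it. The benchmark is then unknown even after all costs have been revealed. An operator who asks how the learner has fared against the best fixed decision needs a certificate.

Mahdavi et al. (2012) introduced the model in which only $g(x_t)$ and one subgradient are observed in each round. Hutchinson and Alizadeh (2025) showed that online gradient descent with Polyak feasibility steps (OGD-PFS) has $O(\sqrt T)$ regret and never violates the constraint. Zhang (2026) sharpened their bound to

$$\mathrm{Reg}_t\le \frac{2R^2}{\eta}+\frac\eta2\mathcal G_t-\frac1{2\eta}\mathcal P_t+\frac{G_f\rho}{\sigma}t, \tag{1}$$

where $\mathcal G_t$ sums the squared gradient norms and $\mathcal P_t$ sums the squared displacements of the Polyak steps. Both are observable, and Zhang suggested reporting the right side as an anytime certificate. In that paper's main experiments it is about 40% below the worst-case bound, but still several times the realized regret.

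We ask how far such tightening can go. The *gap* of a certificate is the largest amount by which it can exceed the realized regret. Regret can be as low as $-\Omega(T)$, so a good regret bound does not imply a small gap. For deterministic, always-feasible learners with regret at most $B$, we show that the best dimension-free gap is

$$\Theta\Big(T^{2/3}\big(1+\log^+(T^{2/3}/B)\big)^{1/3}\Big). \tag{2}$$

Table 1 compares the guarantees.

**Table 1.** Certificates with one constraint query per round, made at the played point.

| | Zhang (2026) | Theorem 1 | Theorem 3 |
|---|---|---|---|
| Costs | convex | convex | linear |
| Feasibility | every round | every round | every round |
| Regret | $O(\sqrt T)$ | $O(\sqrt T)$ | $O(\sqrt T+d^6\log^3T)$ |
| Gap | $\Omega(T)$ (Proposition 2) | $O(T^{2/3}\log^{1/3}T)$ | $O(d^6\log^3T)$ |

We make three contributions.

- **A dimension-free certificate (Theorem 1).** Two interleaved copies of OGD-PFS attain (2). For linear costs they use $O(d)$ time per round.
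- **A matching lower bound (Theorem 2).** The rate (2) is optimal for every budget $B\ge C\sqrt T$. The factor $T^{2/3}$ is necessary even for randomized learners with no regret requirement (Proposition 1).
- **A polylogarithmic gap in fixed dimension (Theorem 3).** The learner pays for its probes of the constraint by betting against its own estimate of the best decision in hindsight.

## 2 Related Work

Three lines of research are relevant.

**Constrained and projection-free OCO.** The closest works are Hutchinson and Alizadeh (2025), whose algorithm we use as a black box, and Zhang (2026), whose certificate prompted our question. Mhammedi (2024) bounds regret under separation queries at arbitrary points. Aggarwal (2026) and Weibel et al. (2026) determine the minimax regret under budgets of linear optimization calls. These results concern the size of the regret. We know of no earlier bound on how accurately it can be known when the feasible set is hidden.

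**Accuracy certificates and continual optimization.** Nemirovski et al. (2010) and Gladin (2026) certify the accuracy of a solution to one fixed problem. Mavrothalassitis et al. (2024) minimize every prefix of a smooth, strongly convex sum over a known set. In our setting the objective keeps changing during the search, and each query is a play that incurs cost. We borrow the descending target value from level methods (Lemaréchal et al., 1995), the resisting oracle from Nemirovski and Yudin (1983), and the sign-guessing argument from Braun et al. (2017).

**Lower bounds on realized regret.** Gofer and Mansour (2016) show that follow-the-regularized-leader with a fixed regularizer has nonnegative regret on every linear cost sequence, and relate its regret to quadratic variation. Guzmán et al. (2021) treat adaptive regularizers. Both assume a known set. Our Lemma 5 is a bound of this kind, built on the barycentric-spanner exchanges of Awerbuch and Kleinberg (2004). We combine it with the center-of-gravity method (Levin, 1965) and exponential weights with a Gaussian prior (see van der Hoeven et al., 2018).

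## 3 Problem Setup

### 3.1 Notation

Norms are Euclidean, $\mathcal B$ is the unit ball of $\mathbb R^d$, $[a]_+=\max\{a,0\}$ and $\log^+a=[\log a]_+$. The horizon $T\ge2$ is known. We write $F_t=\sum_{i\le t}f_i$.

### 3.2 Protocol

In round $t$ the learner plays $x_t$. It then receives the convex cost $f_t$, the value $g_t=g(x_t)$ of a fixed convex constraint, and one subgradient $s_t\in\partial g(x_t)$ chosen by the oracle. Costs are revealed in full, so only $g$ is hidden. For linear costs this is the same as gradient feedback.

### 3.3 Assumptions

We use the assumptions under which OGD-PFS is always feasible. All constants are known to the learner.

**Assumption 1.** $\mathcal X\subseteq R\mathcal B$.

**Assumption 2.** $\|\nabla f_t\|\le G_f$ on $R\mathcal B$.

**Assumption 3.** Subgradients of $g$ on $R\mathcal B$ have norm at most $G_g$.

**Assumption 4.** For some $\epsilon>0$, the set $\{g=-\epsilon\}$ is nonempty and subgradients on it have norm at least $\sigma>0$. A point $x^\circ$ with $g(x^\circ)\le-\alpha$ is known, where $0<\alpha\le\epsilon$.

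For upper bounds we rescale to $R=G_f=G_g=1$, and $O(\cdot)$ hides dependence on $\alpha$ and $\sigma$ only. Undoing the scaling multiplies regrets and gaps by $RG_f$. Lower bounds use the *reference constants* $R=G_f=G_g=2$, $\alpha=\epsilon=1/2$, $\sigma=1/5$.

### 3.4 Performance Metrics

Let

$$r_t(u)=\sum_{i\le t}\big(f_i(x_i)-f_i(u)\big),\qquad \mathrm{Reg}_t=\max_{u\in\mathcal X}r_t(u).$$

The learner can evaluate $r_t$ at any point. A learner is *safe* if $g(x_t)\le0$ in every round of every instance.

### 3.5 Certificates and Witnesses

**Definition 1.** A *certificate with gap $W$* is a number $\overline R_t$, output after each round, such that $\mathrm{Reg}_t\le\overline R_t\le\mathrm{Reg}_t+W$ for every instance and every $t\le T$.

**Definition 2.** A *$W$-witness* at time $t$ is a point $\hat x_t\in\mathcal X$ with $F_t(\hat x_t)\le\min_{\mathcal X}F_t+W$.

A learner that always has a $W$-witness has the certificate $r_t(\hat x_t)+W$, whose gap is $W$. Both of our algorithms produce witnesses.

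## 4 Algorithm

Put

$$\xi=1-\sqrt{1-\sigma^2},\qquad D=\frac2{\xi\alpha}+\frac{\xi\alpha}2+\frac\alpha\sigma.$$

Let $\mathrm{PFS}(n,G)$ denote OGD-PFS started at $x^\circ$ with $\rho=\alpha/\sqrt n$ and $\eta=\xi\rho/G$. After its point $z$ is played, it is fed a vector $v$. It projects $z-\eta v$ onto the halfspace $\{x:g_t+s_t^\top(x-z)+\rho\le0\}$ and then onto $\mathcal B$.

Algorithm 1 takes a regret allowance $b>0$ and sets

$$\Lambda=(DT)^{2/3},\qquad k=3+\lceil\log_2^+(\Lambda/b)\rceil,\qquad n=\lceil\Lambda k^{-2/3}\rceil,$$

$$A=2D\sqrt n,\qquad E=\max\{D\sqrt T+2kn,\ AT/n\},\qquad \theta_j=\frac{2^{-j}A}{A+b}.$$

**Algorithm 1 (AuditOGD-PFS).** Start a *base* $\mathrm{PFS}(T,1)$ and an *auditor* $\mathrm{PFS}(n,2)$. Set the level $U=0$ and the stage $j=0$. In round $t$, let $z$ be the auditor's point.

1. **Ordinary round.** If $r_{t-1}(z)\ge U-4E$, set $\hat x\leftarrow z$. Play the base's point $x_t$ and feed the base $\nabla f_t(x_t)$.
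2. **Audit round.** Otherwise play $x_t=z$ and feed the auditor $\theta_j\nabla f_t(z)+\nabla F_{t-1}(z)/T$.
3. If the stage now has $n$ audit rounds, restart the auditor and increase $j$ by one. If this makes $j=k$, set $j\leftarrow0$ and $U\leftarrow U-E$.
4. Output $\overline R_t=U+E$ and $\hat x_t=\hat x$.

The auditor searches for a point showing that the regret is near $U$. The weight $\theta_j$ controls how much attention it pays to current costs during the search.

### 4.1 Betting Against the Leader

The second algorithm is for linear costs $f_t(x)=\ell_t^\top x$. It calls a subroutine Solve, which approximately minimizes an affine function over $\mathcal X$ by playing $O(d\log^2T)$ feasible rounds (Lemma 3). Let $Q=O(d^2\log^2T)$ bound the length of $2d+3$ calls. For a large constant $C_\alpha$, set

$$J=d\log\frac{3T}\alpha,\quad \tau=C_\alpha d^3JQ,\quad \beta=\frac{67\tau+\sqrt T}J,\quad \kappa=\frac1{10J},\quad a_0=\min\Big\{1,\frac4{\alpha\sqrt T}\Big\}.$$

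Write $y^{a}=(1-a)y+ax^\circ$. The algorithm keeps a convex set $P\supseteq\mathcal X$, initially $\mathcal B$. It also keeps a simplex $S\subseteq\mathcal X$ with vertices $v_0,\dots,v_d$ and barycentric coordinates $\lambda_0,\dots,\lambda_d$. Initially $v_0=x^\circ$ and $v_i=x^\circ+\alpha e_i$.

**Algorithm 2.** Repeat the following *block* until round $T$. Let $F$ be the cumulative cost at the start of the block.

1. **Audit.** Call Solve on $F$ and on each $F\pm\tau\lambda_i$.
2. **Swap.** Suppose some returned $u$ and some $i$ satisfy $\tau m>F(u)-F(v_i)+32\tau$, where $m=|\lambda_i(u)|$. Replace $v_i$ by $v_i+\theta(u-v_i)$, with $\theta=3/(m+1)$ if $m\ge2$ and $\theta=1/6$ otherwise. End the block.
3. **Pass.** If there is no such pair, intersect $P$ with the set of $u$ satisfying
$$\tau|\lambda_i(u)|\le F(u)-F(v_i)+33\tau\quad\text{for all }i. \tag{3}$$
Set $a=1$, and define a probability vector $\pi$ and a *leader* $\nu\in S$ by
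$$\pi_i\propto e^{-F(v_i)/(33\tau)},\qquad \nu=\frac{\sum_i(1+\pi_i/6)v_i}{d+7/6}. \tag{4}$$
4. **Wait.** Before round $t$, put $\Delta_i=F_{t-1}(v_i)-F(v_i)$ and $\bar\Delta=\sum_i\pi_i\Delta_i$. If $\sum_i|\Delta_i-\bar\Delta|>\tau$, end the block. Otherwise do the following and repeat this step.
   - Let $\mu_t$ be the mean of the density on $P$ proportional to $\exp\big(-(F_{t-1}(u)+\tfrac{\sqrt T}2\|u\|^2)/\beta\big)$.
   - Put $y_t=\mu_t+\kappa(\mu_t-\nu)$ and play $x_t=y_t^{a}$.
   - If $g_t>-\alpha a$, *cut* $P$ by $\{u:g_t+s_t^\top(u-x_t)\le0\}$ and reset $a=1$. Otherwise set $a\leftarrow\max\{a_0,(1-\alpha/6)a\}$.

The witness $\hat x_t$ minimizes $F_t$ among all vertices and outputs of Solve seen so far.

## 5 Main Results

Assumptions 1–4 hold throughout. The proofs are in Appendix A.

### 5.1 Dimension-Free Certificate

**Theorem 1.** For all convex costs and all $t\le T$, Algorithm 1 satisfies the following.

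*(I) Regret:* $\mathrm{Reg}_t\le D\sqrt T+A+b$, where $A=O(T^{1/3})$.

*(II) Feasibility:* $x_t,\hat x_t\in\mathcal X$.

*(III) Certificate:* $\overline R_t-6E\le r_t(\hat x_t)\le\mathrm{Reg}_t\le\overline R_t$, and

$$E\le2(DT)^{2/3}k^{1/3}+2k+D\sqrt T.$$

The term $D\sqrt T$ is the worst-case bound of OGD-PFS itself. The choice $b=T^{1/3}$ therefore keeps its leading constant and gives gap $O(T^{2/3}\log^{1/3}T)$.

### 5.2 Lower Bounds

**Theorem 2.** There is an absolute $c>0$ such that the following holds for the reference constants, all large $T$, $d\ge3T$ and $B\ge\sqrt T$. If a deterministic safe learner guarantees $\mathrm{Reg}_T\le B$ for linear costs, then every certificate it outputs has gap at least

$$c\,T^{2/3}\big(1+\log^+(T^{2/3}/B)\big)^{1/3}.$$

**Corollary 1 (Minimax gap).** In the setting of Theorem 2, let $B\ge C\sqrt T$ for a large absolute constant $C$. The smallest gap attainable by a deterministic safe learner with regret at most $B$ is (2), for both linear and convex costs.

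Thus requiring regret $T^{p}$, for any fixed $p\in(1/2,2/3)$, widens the optimal gap by a factor $\Theta(\log^{1/3}T)$.

**Proposition 1 (Randomized learners).** There is an absolute $c>0$ such that the following holds for the reference constants whenever $M=\min\{T^{2/3},d/\log T\}$ is large. For every randomized learner playing in $R\mathcal B$ and every estimate $\hat R$ it outputs, some instance with linear costs has

$$\Pr\big(|\hat R-\mathrm{Reg}_T|\ge cM\big)\ge1/4.$$

### 5.3 Polylogarithmic Gap in Fixed Dimension

**Theorem 3.** For all linear costs and all $t\le T$, Algorithm 2 satisfies the following.

*(I) Regret:* $\mathrm{Reg}_t\le O(\sqrt T+d^6\log^3T)$.

*(II) Feasibility:* $x_t\in\mathcal X$.

*(III) Certificate:* $\hat x_t$ is a $71\tau$-witness, so the gap is $O(d^6\log^3T)$.

Polynomial dependence on $d$ is necessary by Proposition 1. Algorithm 2 computes exact means of log-concave densities, and we make no claim about its running time.

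## 6 Proof Overview

OGD-PFS has small regret on every interval (Lemma 1). A comparator that is good now was therefore nearly as good throughout the current search. If a stage fails to find a witness, the auditor has outperformed every such comparator on the current costs. This gain pays for a next stage that gives those costs half the weight. After $k$ failures no such comparator can exist, and the level drops.

For Theorem 2, the adversary hides a possible optimum behind a dyadic hierarchy of decoys. A query that gets past a decoy must give up that decoy's reward, which the learner can afford only after earning enough negative regret. Its earnings grow geometrically, so it is held back for logarithmically many stages.

For Theorem 3, the obstacle is that the number of audits may be nearly linear in $T$. Lemma 5 shows that each block forces a definite amount of regret on the leader $\nu$. The learner plays near $(1+\kappa)\mu_t-\kappa\nu$, so it collects a fraction of that regret as profit, and this pays for the audit. When the extrapolated point is found to be infeasible, the resulting cut pays for itself (Lemma 6).

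## 7 A Two-Dimensional Example

We report no numerical experiments. The following exact example shows that no refinement of (1) has sublinear gap unless the plays change.

**Proposition 2.** Let $d=2$, let $T$ be even, and take the reference constants. Run OGD-PFS from $x^\circ=0$ with any positive step sizes and any $\rho\in[0,1/2]$. Every certificate computed from its observations has gap at least $T/16$.

*Proof.* Write $x=(p,q)$ and take $g(x)=\|x\|_\infty-1$. Let the oracle return signed coordinate vectors, with $-e_1$ at the origin. A Polyak step then clips one coordinate at $1-\rho$ or at $-(1-\rho)$.

Use the cost $p$ in the first half of the rounds. The iterates stay in $[-1,0]\times\{0\}$. Use the cost $q-p/2$ in the second half. Its gradient steps, the clipping and the radial projection all preserve the set

$$\{q\le0\}\cap\big(\{p\ge0\}\cup\{2p+q\ge-2\}\big).$$

Hence $\max\{p,q\}\ge-2/3$ at every iterate, which gives $-p-q-7/4<g(x)$.

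The constraint $g'=\max\{g,-p-q-7/4\}$ therefore produces the same observations. The minimum of $F_T=Tp/4+Tq/2$ is $-12T/16$ under $g$ and $-11T/16$ under $g'$. A certificate valid under $g$ overshoots by at least $T/16$ under $g'$. ∎

## 8 Conclusion

With a hidden constraint in high dimension, a learner can keep its regret below $O(\sqrt T)$, but a deterministic learner that does so can know its regret only to within $\Theta(T^{2/3}\log^{1/3}T)$. In fixed dimension the uncertainty is polylogarithmic for linear costs.

Three questions remain. We have not shown that the logarithm is necessary for randomized learners. The dimension dependence lies between $d$ and $d^6$, up to logarithms. We also do not know whether Theorem 3 extends to nonlinear costs.

## Appendix A: Proofs

We use four published facts.

**(F1)** (Hutchinson and Alizadeh, 2025, Theorem 1.) Let $R=G_g=1$ and $\rho\in[0,\epsilon]$, and let the gradients have norm at most $G$. From any start in $\mathcal B$, OGD-PFS has regret at most $2/\eta+n(\eta G^2/2+G\rho/\sigma)$ over $n$ rounds. If the start has $g\le-\rho$, every iterate has $g\le\eta G/\xi-\rho$.

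**(F2)** (Grünbaum's inequality; Lovász and Vempala, 2007.) Under a log-concave density, every closed halfspace containing the mean has probability at least $1/e$.

**(F3)** (Brascamp and Lieb, 1976.) A density proportional to $e^{-V}$ on a convex body, with $\nabla^2V\succeq\lambda I$ and $\lambda>0$, has covariance at most $I/\lambda$.

**(F4)** (Ball, 1997.) A uniform unit vector $a\in\mathbb R^N$ satisfies $\Pr(|a^\top w|\ge r)\le2e^{-Nr^2/2}$ whenever $\|w\|\le1$.

### A.1 Lemma 1: Interval Regret

**Lemma 1.** If $\mathrm{PFS}(n,G)$ is fed vectors $v_i$ of norm at most $G$, all its iterates $z_i$ are feasible. For every $u\in\mathcal X$ and every interval $I$ of at most $n$ updates,

$$\sum_{i\in I}v_i^\top(z_i-u)\le GD\sqrt n.$$

*Proof.* Apply (F1) to the costs $v_i^\top x$. Feasibility follows from $g(x^\circ)\le-\rho$ and $\eta G/\xi=\rho$. For the inequality, regard the first iterate of $I$ as the start. ∎

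### A.2 Proof of Theorem 1

The auditor's vectors have norm at most 2, so Lemma 1 gives (II). The bound on $E$ follows from $kn\le\Lambda k^{1/3}+k$ and $AT/n\le2\Lambda k^{1/3}$.

Call a maximal run of rounds that begin with the same level $U$ a *sweep*. A sweep has at most $kn$ audit rounds, and any round changes $r_t(u)$ by at most 2. If rounds $i+1,\dots,t$ lie in one sweep, Lemma 1 for the base gives

$$r_t(u)-r_i(u)\le D\sqrt T+2kn\le E\qquad(u\in\mathcal X). \tag{5}$$

**Stage inequality.** Fix a round $t$ in a sweep with level $U$, and a point $u\in\mathcal X$ with $r_t(u)>U-E$. By (5), every audit round $i\le t$ of this sweep has $r_{i-1}(u)>U-2E$. It also has $r_{i-1}(x_i)<U-4E$. Hence

$$F_{i-1}(x_i)-F_{i-1}(u)>2E.$$

Let stage $j$ of the sweep have $n_j$ audit rounds up to time $t$, and let $\Sigma_j$ be the sum of $f_i(x_i)-f_i(u)$ over them. Convexity and Lemma 1 for the auditor give

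$$\theta_j\Sigma_j+2En_j/T\le A.$$

Put $b'=A+b$. Since $En/T\ge A$,

$$\Sigma_j\le2^jb'\ \text{ always},\qquad \Sigma_j\le-2^jb'\ \text{ if }n_j=n. \tag{6}$$

**Validity.** Suppose $t$ completes the sweep. Then (6) gives $\Sigma_{k-1}<-2^{k-1}b\le-4\Lambda\le-2n$. This is impossible for a sum of $n$ terms that are each at least $-2$. So no such $u$ exists, and $\mathrm{Reg}_t\le U-E$.

Since $\mathrm{Reg}_0=0$, every sweep thus starts with regret at most its level. By (5), $\mathrm{Reg}_t\le\overline R_t$ at all times.

**Regret.** After the first sweep, $\overline R_t\le0$. During the first sweep, (6) applies to every $u\in\mathcal X$ with $r_t(u)>0$. If $j$ is the current stage, the audit rounds contribute at most

$$2^jb'-\sum_{j'<j}2^{j'}b'=b'.$$

The ordinary rounds contribute at most $D\sqrt T$. This proves (I).

**Gap.** Let $i\le t$ be the last ordinary round, which exists because round 1 is ordinary. Put $q=t-i$, and let $U_i,U_t$ be the levels after rounds $i$ and $t$. Then

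$$r_t(\hat x_t)\ge U_i-4E-2(q+1).$$

The $q$ audit rounds complete at least $\lfloor q/(kn)\rfloor$ sweeps. Therefore

$$2(q+1)\le2kn\big(\lfloor q/(kn)\rfloor+1\big)\le U_i-U_t+E.$$

It follows that $r_t(\hat x_t)\ge U_t-5E=\overline R_t-6E$. ∎

### A.3 Proof of Theorem 2

**Instances.** Write $x=(h,w)\in\mathbb R\times\mathbb R^{d-1}$ and $x^\circ=(1,0)$. We use constraints

$$g(x)=\max\{\phi(w)-h,\ \|x\|-2\}, \tag{7}$$

where $\phi\ge0$ is convex and $\sqrt2$-Lipschitz, with $\phi(0)=0$. Then $g(x^\circ)=-1$. If $g(x)=-1/2$, then $\|x-x^\circ\|\le5/2$, so every subgradient at $x$ has norm at least $1/5$. The reference constants therefore apply. We write the costs as affine functions, since constant terms do not affect regret.

**Parameters.** Let $k$ be the largest power of two with $2^{13k}B\le T^{2/3}$, or $k=1$ if there is none. Then $k=\Theta(1+\log^+(T^{2/3}/B))$. Put

$$n=\lceil(T/k)^{2/3}\rceil,\qquad \zeta=\frac1{4\sqrt n},\qquad \delta=2^{-12k}.$$

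For large $T$ we have $kn\le T/2$. If $k\ge2$, then $\delta n\ge2^kk^{-2/3}B\ge B\ge\sqrt n$, and so $\delta\ge\zeta$.

Divide the last $kn$ rounds into stages $1,\dots,k$ of length $n$. A *node* is a dyadic interval $I\subseteq\{1,\dots,k\}$. Its *height* is $l=\log_2|I|$, and it is *active* during the stages it contains. The root $O$ has $\omega_O=1/4$ and $\gamma_O=1$. Every other node has

$$\omega_I=2^{-l-3},\qquad \omega_I\gamma_I=\delta\,8^l\,32^{\max I}.$$

Non-root nodes satisfy $2\zeta\le\gamma_I\le2^{-3k}$, so $\sum_I\gamma_I^2\le2$, root included. The weights $\omega_I$ of the active nodes sum to at most $1/2$. The product $\omega_I\gamma_I$ increases from child to parent.

**The adversary.** Initially $\phi=0$, and the first $T-kn$ costs are $h$.

When a node $I$ becomes active, choose a unit vector $v_I$ orthogonal to all past $w_t$ and all previously chosen vectors. Define

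$$q_I(w)=v_I^\top w/\gamma_I,\qquad \psi_I(w)=\zeta(1+2^{-l})q_I(w).$$

Add the piece $v_I^\top w-\gamma_I$ to $\phi$, meaning that $\phi$ is replaced by its maximum with this piece. The cost in stage $j$ is

$$f_t(x)=h+\sum_{I\ni j}\omega_I\gamma_I(1-q_I(w)).$$

Its gradient has norm at most $3/2$. Feasible points have $h\ge\gamma_I[q_I-1]_+$ for each active $I$. Since the active weights sum to at most $1/2$, feasible points satisfy

$$f_t(x)\ge\sum_{I\ni j}\omega_I\gamma_I|1-q_I(w)|. \tag{8}$$

When the learner plays $(h_t,w_t)$ in a stage, let $I_t$ be an active node maximizing $\psi_I(w_t)$. We say that the round *hits* $I_t$. Choose a unit vector $a_t$ orthogonal to $w_1,\dots,w_t$ and to all chosen vectors. Add the $\sqrt2$-Lipschitz piece $a_t^\top w+\psi_{I_t}(w)$, and answer according to the current $g$. All these vectors exist because $d\ge3T$.

The answers remain consistent. At $w_t$, a later piece equals $-\gamma_I$ or $\psi_I(w_t)$ for some node $I$. In the second case, either $I$ was active in round $t$ and $\psi_I(w_t)\le\psi_{I_t}(w_t)$, or $I$ became active later and $\psi_I(w_t)=0$. So $g(x_t)$ never changes. Since $g$ only increases, past subgradients remain valid. A repeated point receives its earlier answer.

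**Claim.** For each stage $j$:

(a) The constraint at the end of stage $j$ admits a point whose total cost so far is at most $3\delta n32^{j-1}$.

(b) For each $l\ge1$, at most $2n4^{-l}$ rounds of stage $j$ hit a node of height $l$.

*Proof of (a), assuming (b) for earlier stages.* Call a node *kept* if it has been activated and $\max I+l\ge j$. All active nodes are kept. There is one kept node of height 0, and there are at most two of each other height, because $l<2^l$. Count all $n$ rounds of stage $j$, and apply (b) to the earlier stages. The number of rounds so far that hit kept nodes is then at most

$$n+\sum_{l\ge1}2\cdot2^l\cdot2n4^{-l}=5n.$$

Let

$$w=\sum_{I\text{ kept}}\gamma_Iv_I-2\zeta\sum_{t:\,I_t\text{ kept}}a_t.$$

Every piece of $\phi$ is nonpositive at $w$, and $\|w\|^2\le2+20\zeta^2n<4$. So $(0,w)$ is feasible.

Only activated nodes that are not kept contribute to its cost. Each contributes $n2^l\omega_I\gamma_I=\delta n2^{-l}32^{\max I+l}$, where $\max I+l\le j-1$. Summing over endpoints and heights gives at most $2\cdot\frac{32}{31}\delta n32^{j-1}$, which proves (a).

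*Proof of (b).* There is nothing to prove if $k=1$. Otherwise freeze the constraint after stage $j$ and make all later costs zero. On this instance the learner is feasible and has regret at most $B\le\delta n$. By (a), its total cost is at most $4\delta n32^{j-1}$. By (8), and because $h\ge0$, each round has nonnegative cost.

Suppose a round of stage $j$ hits a node $I$ of height $l\ge1$, and let $I'$ be its active child. Then $(1+2^{-l})q_I\ge(1+2^{1-l})q_{I'}$ at $w_t$. This forces

$$|1-q_I|+|1-q_{I'}|\ge2^{-l-1}.$$

By (8), the round costs at least $2^{-l-1}\delta8^{l-1}32^j=2\delta4^l32^{j-1}$. Dividing the total cost by this amount proves (b).

**Two indistinguishable instances.** By (a), the final instance has $\min F_T\le3\delta n32^{k-1}\le n/1000$. Form a second instance by adding the piece $\psi_O$. This changes no answer, because $\psi_O(w_t)=0$ before the stages and $\psi_O(w_t)\le\psi_{I_t}(w_t)$ during them.

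Feasible points of the second instance have $h\ge\zeta[q_O]_+$. By (8),

$$F_T(x)\ge\frac{T\zeta}2[q_O]_++\frac{kn}4|1-q_O|\ge\min\Big\{\frac{T\zeta}2,\frac{kn}4\Big\}\ge\frac{T^{2/3}k^{1/3}}{12}.$$

The two regrets differ by at least $T^{2/3}k^{1/3}/13$, while the learner's outputs are identical. ∎

### A.4 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* Theorem 2 gives the lower bound. For the upper bound, rescale and apply Theorem 1 with $b=B/(2RG_f)$. ∎

*Proof of Proposition 1.* Let $n$ be the largest multiple of 8 not exceeding $\min\{T^{2/3},d/(C\log T)\}$, where $C$ is a large constant. Put $m=n/8$ and $\zeta=1/\sqrt n$. Draw a uniform orthonormal frame $v,a_1,\dots,a_n$ and independent uniform signs $b_i$. With $q=v^\top w$, use (7) with one of

$$\phi_0=\max\Big\{0,\ q-1,\ \max_ib_ia_i^\top w+\zeta(2q-1)\Big\},\qquad \phi_1=\max\{\phi_0,\ \zeta(2q-1)\}.$$

The cost is $h$ in the first $T-m$ rounds and $h+(1-q)/2$ afterwards.

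Under $\phi_0$, the point $(0,v-\zeta\sum_ib_ia_i)$ is feasible and has zero cost. Under $\phi_1$, every feasible point has total cost at least

$$\frac{T\zeta}2[2q-1]_++\frac m2|1-q|\ge\min\Big\{\frac{T\zeta}2,\frac m4\Big\}=\frac n{32}.$$

Run the learner for $T-m$ rounds against $\phi=0$. These plays are independent of the frame. By (F4) and a union bound, with probability at least $3/4$ all their inner products with the frame are below $\zeta/4$ in absolute value. On this event, which does not depend on the signs, both functions vanish near every such play.

Now reveal the frame. Answer each later query by inspecting the signs in order of decreasing $|a_i^\top w|$, and stop at the first $i$ with $b_ia_i^\top w\ge0$. If the scan stops, this index attains the inner maximum, and the same answer is valid for both instances. Each newly inspected sign stops the scan with probability at least $1/2$. The $m$ queries thus reveal at most $2m=n/4$ signs in expectation. A scan that fails to stop reveals all $n$ signs, which by Markov's inequality has probability at most $1/4$.

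The two runs therefore coincide with probability at least $1/2$. When they do, $\hat R$ errs by at least $n/64$ in one of them. Averaging over the frame, the signs and the choice between $\phi_0$ and $\phi_1$ gives the required instance. ∎

### A.5 Lemmas 2 and 3: Safe Linear Optimization

We return to the scaling $R=G_f=G_g=1$.

**Lemma 2 (Depth test).** Let $x=y^a$ be feasible, where $a\in(0,1]$. Let $L(u)=g(x)+s^\top(u-x)$ with $s\in\partial g(x)$.

(a) If $g(x)\le-\alpha a$, the ball of radius $\alpha a$ around $x$ lies in $\mathcal X$.

(b) Otherwise $L(y)>0$, while $L\le0$ on $\mathcal X$.

*Proof.* The boundary of $\mathcal X$ lies in $\mathcal B$, where $g$ is 1-Lipschitz, and $g=0$ on this boundary. This gives (a). For (b), we have $L\le g$ and $(1-a)L(y)=g(x)-aL(x^\circ)\ge g(x)+\alpha a>0$. ∎

In particular $x^\circ+\alpha\mathcal B\subseteq\mathcal X$, and so $\alpha\le1$.

**Lemma 3 (Solve).** Let $\varphi$ be affine, and let $V=\max_{\mathcal X}\varphi-\min_{\mathcal X}\varphi$. In $O(d\log^2T)$ feasible rounds, the learner can find $u\in\mathcal X$ with $\varphi(u)\le\min_{\mathcal X}\varphi+V/(100T)$.

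*Proof.* Assume $\varphi$ is nonconstant and put $\delta=1/(200T)$. To *probe* a point $y\in\mathcal B$, play $y^a$ starting from $a=1$. After each occurrence of case (a) of Lemma 2, replace $a$ by $\max\{\delta,(1-\alpha/2)a\}$. Each move has length at most $\alpha a$, so every play is feasible. Within $O(\log T)$ rounds we either separate $y$ from $\mathcal X$ or reach the feasible point $y^\delta$.

Start from $K=\mathcal B$ and repeatedly probe the centroid $y$ of $K$. If $y$ is separated, intersect $K$ with the separating halfspace. Otherwise record $y^\delta$ and intersect $K$ with $\{\varphi\le\varphi(y)\}$. By (F2), $\mathrm{vol}K<(\alpha\delta)^d\,\mathrm{vol}\mathcal B$ after $O(d\log T)$ probes, at which point we stop.

Let $u^*$ minimize $\varphi$ over $\mathcal X$. Some point of $u^*+\delta(\mathcal X-u^*)$ has been removed. Since it is feasible, it was removed by a halfspace of the second kind. The corresponding $y$ has $\varphi(y)\le\varphi(u^*)+\delta V$, so $\varphi(y^\delta)\le\varphi(u^*)+2\delta V$. Return the best recorded point. ∎

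### A.6 Lemma 4: Accuracy of the Simplex

**Lemma 4.** If an audit passes, every $u\in\mathcal X$ satisfies (3). Hence $\mathcal X\subseteq P$ at all times. Before each waiting round $t$,

$$F_{t-1}(v)\le F_{t-1}(u)+67\tau\qquad(v\in S,\ u\in P).$$

*Proof.* Fix $i$ and put $H=\tau\max_{\mathcal X}|\lambda_i|$. The functions $F\pm\tau\lambda_i$ vary by at most $2T+2H$ on $\mathcal X$. Since no swap occurred, Lemma 3 gives

$$\tau|\lambda_i(u)|\le F(u)-F(v_i)+32\tau+\frac{T+H}{50T}\qquad(u\in\mathcal X).$$

Maximizing the left side, and using $F(u)-F(v_i)\le2T$ and $\tau\ge1$, gives $H\le35T\tau$. The last term is then at most $\tau$, which proves (3).

Applying (3) to the vertices shows that the values $F(v_i)$ differ by at most $33\tau$. Let $F_{\min}$ be the smallest of them. Before a waiting round, every $u\in P$ satisfies

$$F_{t-1}(u)=F(u)+\bar\Delta+\sum_i\lambda_i(u)(\Delta_i-\bar\Delta)\ge F(u)+\bar\Delta-\tau\max_i|\lambda_i(u)|\ge F_{\min}+\bar\Delta-33\tau.$$

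Every vertex satisfies $F_{t-1}(v_i)\le F_{\min}+\bar\Delta+34\tau$. ∎

### A.7 Lemma 5: Each Block Costs the Leader Regret

Fix a final time $T'\le T$, and let $N$ be the number of blocks completed by then. For a sequence $z=(z_t)$, write

$$\mathcal R(z)=\sum_{t\le T'}\ell_t^\top z_t-\min_{\mathcal X}F_{T'}.$$

For the analysis, define $\nu_t$ in every round of a block by (4), using the simplex after that block's swap if it has one.

**Lemma 5.** For an absolute $c_1>0$,

$$\mathcal R(\nu)\ge c_1N\tau/d^3-4\tau\log_2(2/\alpha).$$

*Proof.* Put $\vartheta=33\tau$ and $\bar d=d+7/6$. Define

$$\chi(S,F)=-\vartheta\log\Big(\frac1{d+1}\sum_ie^{-F(v_i)/\vartheta}\Big),$$

$$\Psi(S,F)=\sum_iF(v_i)+\frac16\chi(S,F)-4\tau\log_2\mathrm{vol}S.$$

The function $\chi$ is nondecreasing and 1-Lipschitz in each $F(v_i)$, and it is at least $\min_iF(v_i)$.

*Swaps.* A swap multiplies the volume by $|1-\theta+\theta\lambda_i(u)|$. It changes $F(v_i)$ by at most $\theta\tau(m-32)$.

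- If $m\ge2$, the volume factor is at least $\theta(m+1)-1=2$, and $F(v_i)$ rises by at most $3\tau$. So $\Psi$ changes by at most $3\tau+\tau/2-4\tau=-\tau/2$.
- If $m<2$, the factor is at least $1/2$, and $F(v_i)$ falls by at least $5\tau$. So $\Psi$ changes by at most $-\tau$.

In both cases the simplex stays nondegenerate and inside $\mathcal X$.

*Costs.* Let the cumulative cost change from $F$ to $F'$ over a block, and put $\Delta_i=F'(v_i)-F(v_i)$. Let $X$ equal $(\Delta_i-\bar\Delta)/\vartheta$ with probability $\pi_i$. Direct substitution gives

$$\Psi(S,F')-\Psi(S,F)=\bar d\sum_{t\in\text{block}}\ell_t^\top\nu_t-\frac\vartheta6\log\mathbb Ee^{-X}.$$

The logarithm is nonnegative because $\mathbb EX=0$.

In a completed block without a swap, $\sum_i|\Delta_i-\bar\Delta|>\tau$. Also $\pi_i\ge1/(e(d+1))$, because the values $F(v_i)$ differ by at most $\vartheta$. Hence $\mathbb E|X|\ge r:=1/(33e(d+1))$.

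The function $\psi(y)=e^{-y}-1+y$ is convex and increasing on $[0,\infty)$, and $e^{-x}\ge1-x+\psi(|x|)$ for all real $x$. Jensen's inequality gives

$$\mathbb Ee^{-X}\ge1+\psi(r)\ge1+r^2/3.$$

*Summation.* Every completed block therefore contributes a decrease of at least $c'\tau/d^2$, for an absolute $c'>0$. Thus

$$\Psi_{\rm end}-\Psi_{\rm start}\le\bar d\sum_{t\le T'}\ell_t^\top\nu_t-c'N\tau/d^2.$$

By Hadamard's inequality, the final volume is at most $(2/\alpha)^d$ times the initial volume. The left side is therefore at least $\bar d\min_{\mathcal X}F_{T'}-4\tau d\log_2(2/\alpha)$. Rearrange and divide by $\bar d$. ∎

### A.8 Lemma 6: Regret of the Mean

Define $\mu_t$ in every round as in Step 4, using the current $P$. Let $N_c$ count the cuts made in waiting rounds up to $T'$.

**Lemma 6.** $\mathcal R(\mu)\le\sqrt T+2+\beta J-N_c(\beta/5-2)$. Moreover, $\|\mu_{t+1}-\mu_t\|\le1/\sqrt T$ whenever $P$ is unchanged.

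*Proof.* Let

$$\Phi=-\beta\log\int_P\exp\Big(-\frac{F(u)+\frac{\sqrt T}2\|u\|^2}\beta\Big)\,du.$$

As a function of the coefficient vector of $F$, its gradient is the mean and its Hessian is $-\mathrm{Cov}/\beta$. By (F3), the Hessian lies between $-I/\sqrt T$ and $0$. This proves the movement bound. It also shows that adding $f_t$, with $P$ fixed, raises $\Phi$ by at least $\ell_t^\top\mu_t-1/(2\sqrt T)$. Shrinking $P$ never lowers $\Phi$.

Consider a cut $\{L\le0\}$ in round $t$, and let $p$ be the density defining $\mu_t$. By Lemma 2, $L(y_t)>0$. By Lemma 4 and the choice of $\beta$, we have $p(\nu)\ge e^{-J}p(u)$ for all $u\in P$.

The map $u\mapsto u'=(u+\kappa\nu)/(1+\kappa)$ sends $P$ into itself and $y_t$ to $\mu_t$. It therefore sends $P\cap\{L\le0\}$ into $\{L<L(\mu_t)\}$, which has probability at most $1-1/e$ by (F2). Log-concavity gives $p(u')\ge e^{-\kappa J}p(u)$. Changing variables, and using $J\ge d$,

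$$\Pr\nolimits_p(L\le0)\le(1+\kappa)^de^{\kappa J}(1-1/e)\le e^{1/5}(1-1/e)<e^{-1/5}.$$

So applying the cut before adding $f_t$ raises $\Phi$ by at least $\beta/5$. The resulting change of mean alters the linear term by at most 2. Summing over rounds,

$$\Phi_{\rm end}-\Phi_{\rm start}\ge\sum_{t\le T'}\ell_t^\top\mu_t-\frac{\sqrt T}2+N_c(\beta/5-2).$$

We have $\Phi_{\rm start}\ge-\beta\log\mathrm{vol}\mathcal B$. Let $u^*$ minimize $F_{T'}$ over $\mathcal X$. Restricting the final integral to $u^*+(\mathcal X-u^*)/T$ gives

$$\Phi_{\rm end}\le F_{T'}(u^*)+2+\frac{\sqrt T}2+\beta d\log\frac T\alpha-\beta\log\mathrm{vol}\mathcal B.$$

Combining the three bounds proves the lemma. ∎

### A.9 Proof of Theorem 3

**(II)** Audit rounds are feasible by Lemma 3. A waiting round with $a=1$ plays $x^\circ$, which also covers the case $a_0=1$.

Any other waiting round $t+1$ follows a waiting round $t$ that used some $a\ge a_0=4/(\alpha\sqrt T)$ and had $g_t\le-\alpha a$. We have $\|y_t-x^\circ\|\le3$, and $\|y_{t+1}-y_t\|\le2/\sqrt T$ by Lemma 6. Hence

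$$\|x_{t+1}-x_t\|\le\frac2{\sqrt T}+3\cdot\frac{\alpha a}6\le\alpha a,$$

and Lemma 2 shows that $x_{t+1}$ is feasible.

**(III)** The witness's error grows by at most 2 per round. It is at most $1+2Q$ at the end of an audit, by the call of Solve on $F$. It is at most $67\tau$ before a waiting round, by Lemma 4. An audit lasts at most $Q\le\tau$ rounds, so the error never exceeds

$$\max\{1+2Q,\ 67\tau+2\}+2Q\le71\tau.$$

**(I)** Put $y_t=(1+\kappa)\mu_t-\kappa\nu_t$ in every round. Then $\|x_t-y_t\|$ is at most 3 in audit rounds and at most $3a$ in waiting rounds. The value $a$ is set to 1 at most $N+1+N_c$ times, and between these times the excesses $a-a_0$ sum to at most $6/\alpha$. Therefore

$$\mathrm{Reg}_{T'}\le(1+\kappa)\mathcal R(\mu)-\kappa\mathcal R(\nu)+3Q(N+1)+3a_0T+\frac{18}\alpha(N+1+N_c).$$

Substitute Lemmas 5 and 6. The coefficients of $N$ and $N_c$ are, respectively,

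$$3Q+\frac{18}\alpha-\frac{c_1C_\alpha Q}{10}\qquad\text{and}\qquad\frac{18}\alpha-(1+\kappa)\Big(\frac\beta5-2\Big).$$

Both are nonpositive when $C_\alpha$ is large, since $\beta\ge67C_\alpha$. The remaining terms total $O(\sqrt T+\tau)$, and $\tau=O(d^6\log^3T)$. ∎
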